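\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\Beh}{\mathscr{B}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Secure Data Reconstruction under Persistent Entry Attacks:\\ A Stop-Band Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the reconstruction of a trajectory of an unknown linear time-invariant system when an adversary keeps falsifying entries on all input and output channels. On channel $i$, any $t$ consecutive samples may contain $\rho_i t+b$ false entries. The known Hankel-matrix condition allows at most $p/2$ false entries per window, where $p$ is the number of outputs, and the associated algorithm is combinatorial. We show that a condition on the gain of the system permits efficient recovery at a constant attack rate. Each channel must be attenuated relative to the others, by a factor exponential in $b$, on an arc covering slightly more than a fraction $2\rho_i$ of the unit circle. The corresponding poles or zeros must stay away from that arc, and $b$ must be at least logarithmic in the order. A polynomial-time data-driven algorithm then recovers bounded trajectories. Its error is $e^{O(b)}$ times the effective noise level, plus a term that decays exponentially away from the ends of the record. Recovery is exact if there is no noise and both ends are attack-free. For a class of long cascades of low-pass stages, the total rate can be arbitrarily close to $p/2$ false entries \emph{per time step}, with $b$ proportional to the order. No algorithm exceeds this rate on any system. For single-input single-output systems satisfying our condition, exponential noise gain is unavoidable, and $\ell_1$ decoding fails on a single burst of logarithmic length. The constants are large, so the results are asymptotic in nature.
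\end{abstract}

\section{Introduction}
The signals of a cyber-physical system travel over links that an adversary may alter. Model-based secure estimation protects against this with redundant sensors \cite{fawzi}. The resulting reconstruction problem is NP-hard in general \cite{mao}, and the usual guarantees require most sensors to remain honest.

When no model is available, a Hankel matrix of recorded data can represent the system \cite{willems,ident}. Yan, Markovsky, and Lygeros \cite{yan} used this representation to reconstruct trajectories in which inputs as well as outputs are falsified. They gave a tight rank condition under which a brute force search corrects $k$ false entries. They also showed that the condition forces $k\le p/2$, however long the window is. Their $\ell_1$ relaxation needs a further condition, and their procedure for noisy data has no error bound. Control from poisoned offline data with the help of protected outputs is studied in \cite{shinohara}.

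The bound $p/2$ comes from the last sample of the window, which no later sample can check. It leaves open what happens in the interior of a long record. Can the dynamics correct an adversary who corrupts a constant fraction of \emph{every} channel? Which property of the plant makes this possible, and can the correction be efficient and stable under noise?

Coding theory is a natural guide, since a linear behavior is a convolutional code \cite{rsy}. Efficient decoders exist for causal codes constructed for the purpose \cite{nw,wang}, whereas a plant is given and its data are noisy. In signal processing, it is classical that a gap in the spectrum of a signal permits the removal of impulse noise, by Prony's method \cite{wolf,marshall} or by $\ell_1$ minimization \cite{logan}. In our problem the input is arbitrary, so no signal needs to have such a gap.

We use the gain of the plant in place of a spectral gap. Consider a low-pass plant, whose model residual mixes the input attack with the output attack. At high frequencies the input attack is attenuated, and the residual shows the output attack. At low frequencies the roles are reversed. A bound on either attack therefore gives a better estimate of the other, and this can be iterated. The contributions are three-fold.

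1) We give an algorithm that solves linear programs offline and small least-squares problems online. Feasibility of the linear programs certifies an error bound for all admissible attacks, with noise in both the online and the offline data (Theorem~\ref{thm:robust}). No trusted channel or initial condition is needed. Without noise, and with attack-free ends, recovery is exact (Theorem~\ref{thm:exact}).

2) We prove that the certificate exists whenever each channel has a sufficiently wide and deep stop band, separated from the corresponding poles or zeros (Theorem~\ref{thm:main}). This is the main result. It involves neither the phase of the plant nor its stability. The same condition gives approximate recovery of bounded trajectories with no offline data (Theorem~\ref{thm:blind}).

3) We establish limits for all algorithms. No system tolerates more than $p/2$ false entries per time step (Proposition~\ref{prop:rate}). Two classes of high-order plants approach this rate, with bursts proportional to the order (Corollaries~\ref{cor:cascade} and~\ref{cor:poles}). For single-input single-output (SISO) systems with stop bands, the noise gain must be exponential in the burst length, and $\ell_1$ decoding fails on bursts of logarithmic length (Proposition~\ref{prop:siso}).

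Several tools are borrowed. The local estimator is an approximate form of decoding with error locators and error-correcting pairs \cite{pellikaan}. The density condition follows Beurling's interpolation theory \cite{beurling}, and conditions of this kind govern the noise sensitivity of super-resolution \cite{donoho}. The iteration is related to iterative thresholding \cite{iht}, and Proposition~\ref{prop:rate} is a Singleton-type count, as in \cite{rs}. To our knowledge, the use of mutual attenuation to decode the inputs and outputs of a given plant, and the resulting guarantees, are new.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} presents the attack model and the algorithm. Section~\ref{sec:stop} proves the main result and the limits. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
A system is a linear time-invariant behavior $\Beh\subseteq(\mathbb R^q)^{\mathbb N}$ with $m$ inputs and $p=q-m$ outputs. It is the kernel of a polynomial matrix with $p$ rows in the shift $\sigma$. We write $\Beh|_L$ for its restriction to $L$ samples, and $\HH_L(w)$ for the Hankel matrix whose columns are the length-$L$ windows of $w$. For a signal, $\|\cdot\|_\infty$ is the largest modulus of an entry and $\|\cdot\|_1$ is the sum of the moduli. The imaginary unit is $\jj$, the all-ones vector is $\one$, and $\mathbf e_i$ is the $i$-th unit row.

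A \emph{filter} is a sequence of rows $\psi(s)\in\mathbb C^{1\times q}$, $|s|\le D$. Its action and its symbol are
\[
(\psi w)(t)=\sum_{s}\psi(s)w(t+s),\qquad \hat\psi(z)=\sum_s\psi(s)z^s .
\]
We identify $\psi$ with a row in $\mathbb C^{qL}$, where $L=2D+1$. The \emph{degree} of a Laurent polynomial is the largest $|s|$ that occurs in it. A filter, or its symbol, is an \emph{annihilator} if $\psi w=0$, wherever defined, for all $w\in\Beh$. The product of an annihilator and a scalar Laurent polynomial is an annihilator.

We use the binomial window $h_N(s)=\binom{2N}{N+s}/\binom{2N}{N}$, $|s|\le N$. It satisfies $0<h_N(s)\le h_N(0)=1$. Its transform
\[
H_N(\omega)=\sum_s h_N(s)e^{\jj\omega s}=4^N\binom{2N}{N}^{-1}\cos^{2N}(\omega/2)
\]
has mean value one. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$,
\begin{equation}\label{eq:window}
0\le H_N\le 2N+1,\qquad H_N(\omega)\le(2N+1)e^{-\eps^2N/4}\quad\text{for }\eps\le|\omega|\le\pi .
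\end{equation}

\section{Persistent Entry-Attacked Scenario}\label{sec:alg}
\subsection{Attack model}
Let $\bar w\in\Beh|_T$ be the true trajectory. We receive
\[
w=\bar w+x+\eta,\qquad \|\eta\|_\infty\le\nu ,
\]
where $\eta$ is noise and $x$ is the attack. Fix rates $\rho_1,\dots,\rho_q\in[0,1/2)$ and an integer burst allowance $b\ge1$.

\begin{definition}[Admissible attack]
The attack $x$ is \emph{admissible} if, for every channel $i$ and every interval $J$ of time instants,
\[
\bigl|\{t\in J: x_i(t)\neq0\}\bigr|\le\rho_i|J|+b .
\]
\end{definition}

The adversary may know the system, the trajectory, and the algorithm. Until Theorem~\ref{thm:exact} we assume a known bound $\beta_0\ge\|x\|_\infty$. This does not restrict the adversary when $\|\bar w\|_\infty\le M$ for a known $M$. Clipping the entries of $w$ to $[-M-\nu,M+\nu]$ changes only false entries, and afterwards $\beta_0=2(M+\nu)$ is valid.

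We also have an offline record $w_d$ with $\|w_d-\bar w_d\|_\infty\le\nu_d$, where $\bar w_d$ is a trajectory satisfying
\[
\operatorname{image}\HH_L(\bar w_d)=\Beh|_L .
\]
For $L$ at least the lag, this is generalized persistency of excitation \cite[Cor.~21]{ident}. Let $\Gamma$ be such that each length-$L$ window of $\bar w$ equals $\HH_L(\bar w_d)g$ for some $g$ with $\|g\|_1\le\Gamma$. The \emph{effective noise level} is
\[
\bar\nu=\nu+\Gamma\nu_d ,
\]
which we assume known. For exact offline data, $\bar\nu=\nu$. Each channel may be multiplied beforehand by a nonzero constant, and all bounds refer to the units so chosen.

\subsection{A polynomial-time algorithm}
The design parameters are the channel units, a center frequency $\alpha_i$ for each channel, and a margin $\eps\in(0,1/2]$. Put $K=\lceil C_1\eps^{-2}\ln(1/\eps)\rceil$, where $C_1$ is a large absolute constant fixed in the proof of Theorem~\ref{thm:main}. In particular, $K\ge2\pi/\eps$. Define
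\[
N=Kb,\qquad P=2N+1,\qquad k_i=\lfloor\rho_iP\rfloor+2b,\qquad B=(6K)^{12b},\qquad \delta=\frac1{16PB^2}.
\]
Then $k_i+1\le P$. We assume $L=2D+1$ with $D\ge N$. For $a=0,\dots,2k_i$, define the \emph{probe}
\[
\phi_{i,a}(s)=h_N(s)\,e^{-\jj\alpha_{i,a}s}\,\mathbf e_i,\qquad \alpha_{i,a}=\alpha_i+\frac{2\pi(a-k_i)}P ,
\]
extended by zero for $|s|>N$. It reads one windowed Fourier coefficient of channel $i$. We have $\|\phi_{i,a}\|_1\le P$ and
\begin{equation}\label{eq:freq}
|\alpha_{i,a}-\alpha_i|\le2\pi\rho_i+2\pi/K\le 2\pi\rho_i+\eps .
\end{equation}

\emph{Offline step.} We perturb each probe slightly so that it nearly annihilates the recorded data. For $\phi'$ equal to the real part and to the imaginary part of $\phi_{i,a}$, find a real row $\psi'$ with
\begin{equation}\label{eq:lp}
\|\psi'-\phi'\|_1\le\delta/2,\qquad \|\psi'\HH_L(w_d)\|_\infty\le2P\nu_d .
\end{equation}
These are linear feasibility problems. Their two solutions are the real and imaginary parts of a filter $\psi_{i,a}$.

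\emph{Local estimate.} Given numbers $\tilde\mu_0,\dots,\tilde\mu_{2k_i}$ and a tolerance $\tau$, form the matrix $\tilde Z=[\tilde\mu_{a+a'}]_{a,a'=0}^{k_i}$ and solve
\begin{equation}\label{eq:ls}
\min_{v\in\mathbb C^{k_i+1},\ \xi\in\mathbb C}\ \|\tilde Zv-\xi\one\|_2^2+P^2\tau^2\|v\|_2^2
\qquad\text{s.t.}\quad \one^\top v=1 .
\end{equation}
The local estimate is the real part of a minimizing $\xi$.

Algorithm~\ref{alg} uses these estimates to halve the remaining attack in each round.

\begin{algorithm}
\caption{Reconstruction by successive halving.}\label{alg}
\begin{algorithmic}
\REQUIRE $w$, $\beta_0$, $\bar\nu$, and the filters $\psi_{i,a}$
\STATE Set $\tilde w\leftarrow w$, $\beta\leftarrow\beta_0$, $r\leftarrow1$.
\WHILE{$2rD<T$ and $\delta\beta\ge8P\bar\nu$}
\STATE For all $i$ and $rD<t\le T-rD$, compute the local estimate $\xi_i(t)$ from $\tilde\mu_a=(\psi_{i,a}\tilde w)(t)$ and $\tau=2\delta\beta$.
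\STATE For all such $(i,t)$ with $|\xi_i(t)|>\beta/4$, subtract $(\beta/2)\operatorname{sign}\xi_i(t)$ from $\tilde w_i(t)$.
\STATE Set $\beta\leftarrow\beta/2$, $r\leftarrow r+1$.
\ENDWHILE
\RETURN $\tilde w$
\end{algorithmic}
\end{algorithm}

A round takes $O(qT(qLP+P^3))$ arithmetic operations. There are fewer than $T$ rounds, and at most $\log_2(\beta_0/\bar\nu)$ when $0<\bar\nu\le\beta_0$. After $r$ rounds, $\tilde w(t)$ depends only on samples within distance $rD$ of $t$, so the algorithm can run on a stream with delay $rD$. Throughout, ``polynomial time'' means polynomially many arithmetic operations in addition to the offline linear programs.

\subsection{Performance analysis}
The guarantees rest on a condition that can be checked from $w_d$, without enumerating attack patterns.

\begin{condition}\label{con:lp}
All the problems \eqref{eq:lp} are feasible.
\end{condition}

A window may contain about $\rho_iP$ false entries, which can be far more than $b$. We first show that they have a locator polynomial of size at most $B$.

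\begin{lemma}\label{lem:locator}
Let $\rho\in[0,1/2)$, and let $S\subseteq\{-N,\dots,N\}$ satisfy $|S\cap J|\le\rho|J|+b$ for all integer intervals $J$. Put $\zeta=e^{-2\pi\jj/P}$. There is a polynomial $\Lambda$ of degree at most $\lfloor\rho P\rfloor+2b$ such that
\[
\Lambda(1)=1,\qquad \Lambda(\zeta^s)=0\ \ (s\in S\setminus\{0\}),\qquad \max_{|z|=1}|\Lambda(z)|\le B .
\]
\end{lemma}
\begin{proof}
We enlarge $S$ to a nearly equidistributed set. Scan $l=-N,\dots,N$, and let $E(l)$ be the number of points selected up to $l$ minus $\rho(l+N+1)$, with $E(-N-1)=0$. Select $l$ if $l\in S$ or $E(l-1)<\rho$. Then $E\ge0$ throughout. Just after a point outside $S$ is selected, $E<1$. Over an interval in which only points of $S$ are selected, $E$ grows by at most $b$. Hence $0\le E\le b+1$.

Let $S'$ be the selected set with $0$ removed, and put
\[
\Lambda(z)=\prod_{s\in S'}\frac{z-\zeta^s}{1-\zeta^s}.
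\]
Since $|S'|\le\rho P+b+1$, only the bound on $|\Lambda|$ remains to be proved.

On the circle $\mathbb R/P\mathbb Z$, let $\varpi$ be the counting measure of $S'$ minus $\rho$ times Lebesgue measure. The integers in an arc form at most two intervals of $\{-N,\dots,N\}$, and their number differs from the length of the arc by at most one. So every arc $A$, including the whole circle, satisfies
\[
|\varpi(A)|\le2(b+1)+1+\tfrac12\le6b .
\]
Let $f(y)=\ln|2\sin(\pi y/P)|$, whose integral over the circle is zero, and let $f_b=\max\{f,f(b)\}$. We have
\[
f_b(y)=\ln2-\int_{f(b)}^{\ln2}\mathbb I[f(y)<c]\,dc .
\]
Each set $\{f<c\}$ is an arc, and $f(b)\ge\ln(4b/P)$. Thus, for every $y$,
\[
\Bigl|\int f_b(y-s)\,d\varpi(s)\Bigr|\le6b\ln(P/b).
\]
By concavity of the sine, $0\le f_b(y)-f(y)\le\max\{0,\ln(b/|y|)\}$ for $|y|\le P/2$. It follows that $0\le\int f_b\le2b$. Since $S'$ consists of distinct nonzero integers, it also follows that $\sum_{s\in S'}(f_b(s)-f(s))\le2b$. Therefore
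\[
\sum_{s\in S'}f(y-s)\le6b\ln(P/b)+b,\qquad \sum_{s\in S'}f(s)\ge-6b\ln(P/b)-2b .
\]
The difference of these two sums is $\ln|\Lambda(e^{-2\pi\jj y/P})|$. It is at most $12b\ln(2P/b)\le\ln B$, because $P\le3Kb$.
\end{proof}

The next lemma shows that \eqref{eq:ls} profits from the locator without having to find it. The attack values need not be bounded.

\begin{lemma}\label{lem:local}
Let $x$ be admissible, let $N<t\le T-N$, and put $\mu_a=(\phi_{i,a}x)(t)$. Then
\begin{equation}\label{eq:stab0}
|x_i(t)|\le PB\max_a|\mu_a| .
\end{equation}
If $|\tilde\mu_a-\mu_a|\le\tau$ for all $a$, the local estimate differs from $x_i(t)$ by at most $2PB^2\tau$.
\end{lemma}
\begin{proof}
Write $\mu_a=\sum_{|s|\le N}g_s\zeta^{as}$, where $g_s=h_N(s)e^{-\jj\alpha_{i,0}s}x_i(t+s)$. Note that $g_0=x_i(t)$. Apply Lemma~\ref{lem:locator} to the support of $g$, and let $v_*\in\mathbb C^{k_i+1}$ be the coefficient vector of $\Lambda$. With $Z=[\mu_{a+a'}]$, we obtain
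\[
\one^\top v_*=1,\qquad \|v_*\|_2\le B,\qquad (Zv_*)_a=\sum_sg_s\zeta^{as}\Lambda(\zeta^s)=g_0 ,
\]
where the norm bound follows from Parseval's identity. The case $a=0$ gives \eqref{eq:stab0}.

Next, $\|\tilde Z-Z\|_2\le P\tau$. The pair $(v_*,g_0)$ is feasible in \eqref{eq:ls} and has cost at most $2P^2\tau^2B^2$. Let $(v,\xi)$ be a minimizer. Since $Z=Z^\top$, we have $v_*^\top(Zv-\xi\one)=g_0-\xi$. Hence
\[
|g_0-\xi|\le B\bigl(\|\tilde Zv-\xi\one\|_2+P\tau\|v\|_2\bigr)\le2PB^2\tau .
\]
As $g_0$ is real, the same bound holds for the real part of $\xi$.
\end{proof}

\begin{theorem}\label{thm:robust}
Suppose that Condition~\ref{con:lp} holds and that $x$ is admissible with $\|x\|_\infty\le\beta_0$. Put $d(t)=\min\{t-1,T-t\}$. The output of Algorithm~\ref{alg} satisfies, for every $t$,
\begin{equation}\label{eq:error}
\|\tilde w(t)-\bar w(t)\|_\infty\le2^{-\lfloor d(t)/D\rfloor}\beta_0+129P^2B^2\,\bar\nu .
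\end{equation}
The algorithm never changes an entry that was not attacked.
\end{theorem}
\begin{proof}
A solution of \eqref{eq:lp} has $\|\psi'\|_1\le2P$, so $\|\psi'\HH_L(\bar w_d)\|_\infty\le4P\nu_d$. Moreover, $\|\psi_{i,a}-\phi_{i,a}\|_1\le\delta$ and $\|\psi_{i,a}\|_1\le2P$. Consequently,
\[
|(\psi_{i,a}(\bar w+\eta))(t)|\le8P\Gamma\nu_d+2P\nu\le8P\bar\nu .
\]

Let $x'=\tilde w-\bar w-\eta$ be the remaining attack. We claim that after $r$ rounds, $x'$ is supported within the support of $x$, and $\|x'(t)\|_\infty\le2^{-r}\beta_0$ for $rD<t\le T-rD$. This holds for $r=0$.

Assume the claim after $r-1$ rounds. In round $r$, the filters read only samples at which $\|x'(t)\|_\infty\le\beta$. Therefore
\[
|(\psi_{i,a}\tilde w)(t)-(\phi_{i,a}x')(t)|\le\delta\beta+8P\bar\nu\le2\delta\beta .
\]
Since $x'$ is admissible, Lemma~\ref{lem:local} gives $|\xi_i(t)-x'_i(t)|\le4PB^2\delta\beta=\beta/4$. If $|\xi_i(t)|\le\beta/4$, the entry is left alone, and $|x'_i(t)|\le\beta/2$. Otherwise $x'_i(t)$ is nonzero and has the sign of $\xi_i(t)$, so the update moves it into $[-\beta/2,\beta/2]$. This proves the claim and the last assertion of the theorem.

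Time $t$ takes part in all executed rounds with $r\le\lfloor d(t)/D\rfloor$. If the loop stops before the last of them, then $\beta<8P\bar\nu/\delta=128P^2B^2\bar\nu$. Adding $\|\eta\|_\infty\le\bar\nu$ gives \eqref{eq:error}.
\end{proof}

With exact data and protected ends, the iteration can be made to terminate, in a time that does not depend on the size of the attack.

\begin{theorem}\label{thm:exact}
Suppose that $\nu=\nu_d=0$ and Condition~\ref{con:lp} holds. Let $x$ be admissible, of arbitrary magnitude, and zero on the first and last $D$ samples. Then $\bar w$ can be computed exactly in polynomial time.
\end{theorem}
\begin{proof}
If $T\le 2D$, then $w=\bar w$. Otherwise, let $\mathcal C$ be the space of signals whose length-$L$ windows all lie in the image of $\HH_L(w_d)$. It contains $\bar w$, and every $\psi_{i,a}$ vanishes on it. Let $x'$ be supported within the support of $x$, and let $c\in\mathcal C$. Then
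\[
|(\phi_{i,a}x')(t)|\le\delta\|x'\|_\infty+2P\|x'-c\|_\infty\qquad(D<t\le T-D).
\]
Apply \eqref{eq:stab0} at a largest entry of $x'$. Since $PB\delta\le1/2$,
\begin{equation}\label{eq:stab}
\|x'\|_\infty\le\kappa\|x'-c\|_\infty,\qquad\kappa=4P^2B .
\end{equation}
Because the ends are attack-free, every round of Algorithm~\ref{alg} can be run on the whole range $D<t\le T-D$, with no limit on the number of rounds. By the proof of Theorem~\ref{thm:robust}, each round then halves the bound on all entries.

Maintain a set $F$ of entries known to be attacked, initially empty. Minimize $\|w-c-f\|_2$ over $c\in\mathcal C$ and signals $f$ supported on $F$. For a minimizer, put $\varrho=\|w-c-f\|_\infty$. By \eqref{eq:stab}, $\|x-f\|_\infty\le\kappa\varrho$. If $\varrho=0$, then $f=x$ and $c=\bar w$, and we stop.

Otherwise, compare with the feasible choice $c=\bar w$, $f=x|_F$. It shows that some entry of $x$ outside $F$ has modulus at least $\varrho/\sqrt{qT}$. Run $1+\lceil\log_2(\kappa\sqrt{qT})\rceil$ rounds on $w-f$, starting from $\beta_0=\kappa\varrho$. That entry must be changed, and only attacked entries are changed. Add the changed entries to $F$ and repeat. The set $F$ grows each time, so there are at most $qT$ repetitions.
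\end{proof}

\section{Systems with Stop Bands}\label{sec:stop}
\subsection{A sufficient condition on the gain}
We now identify systems that satisfy Condition~\ref{con:lp}. Define the arcs
\[
\Omega_i=\{e^{\jj\omega}:|\omega-\alpha_i|\le2\pi\rho_i+4\eps\}.
\]

\begin{condition}[Stop bands of depth $\lambda$ and degree $n$]\label{con:stop}
For each channel $i$ there is a polynomial annihilator $R=[R_1,\dots,R_q]$, which may depend on $i$, of degree at most $n$, where $n\ge1$, such that:
\begin{enumerate}
\item every root of $R_i$ has distance at least $\eps$ from $\Omega_i$;
\item $\sum_{l\ne i}|R_l(z)|\le e^{-\lambda}|R_i(z)|$ for all $z\in\Omega_i$.
\end{enumerate}
\end{condition}

\begin{remark}\label{rem:bode}
For a controllable SISO plant $G$ of order $n$, with arcs $\Omega_u$ and $\Omega_y$, Condition~\ref{con:stop} holds in suitable units if
\[
\min_{\Omega_u}|G|\ge e^{2\lambda}\max_{\Omega_y}|G|,
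\]
the zeros have distance at least $\eps$ from $\Omega_u$, and the poles have distance at least $\eps$ from $\Omega_y$. Indeed, divide the output by the geometric mean of the two extrema, and take the difference equation of the plant as the annihilator. The inequality can be read from the Bode magnitude plot. The algorithm does not need to know $G$ or $R$.
\end{remark}

Dividing $R$ by $R_i$ gives a relation close to $\mathbf e_i$ on $\Omega_i$. However, this relation has infinite length and may be unbounded elsewhere on the circle. The next lemma replaces it by a filter whose length is linear in $n$.

\begin{lemma}\label{lem:ann}
Suppose that Condition~\ref{con:stop} holds. Let $N\ge1$ be any integer with $\eps^2N/4\le\lambda$, and put $\theta=e^{-\eps^2N/4}$. Let $\phi(s)=h_N(s)e^{-\jj\alpha s}\mathbf e_i$, where $|\alpha-\alpha_i|\le2\pi\rho_i+\eps$. There is a scalar Laurent polynomial $\chi$ such that $\hat\psi=\chi R$ has degree at most $C_0(n+N)$ and
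\begin{equation}\label{eq:approx}
\|\hat\psi(z)-\hat\phi(z)\|_1\le5(2N+1)\theta\qquad(|z|=1).
\end{equation}
Here $C_0=O(\eps^{-5})$ is a positive integer depending only on $\eps$.
\end{lemma}
\begin{proof}
Write $\Omega=\Omega_i$. All implied constants are absolute.

\emph{Step 1: a multiple of $R_i$ that is close to one on $\Omega$.} Let $z_1,\dots,z_{n'}$, with $n'\le n$, be the nonzero roots of $R_i$, repeated by multiplicity. Put $\eps'=\eps^2/32$ and $\zeta_l=z_l/|z_l|$. For each $l$, consider the function
\[
\frac z{z_l}\ \text{ if }|z_l|\ge1+\eps',\qquad
\frac{z_l}z\ \text{ if }|z_l|\le1-\eps',\qquad
\frac{z+\zeta_l}{z_l+\zeta_l}\ \text{ otherwise}.
\]
It equals one at $z_l$ and has modulus at most $1-\eps'/2$ on $\Omega$. To see this in the third case, note that $|z-\zeta_l|\ge\eps/2$ on $\Omega$, so that $|z+\zeta_l|\le\sqrt{4-\eps^2/4}\le2-2\eps'$, whereas $|z_l+\zeta_l|\ge2-\eps'$. Taking a power gives a Laurent polynomial $p_l$ of degree $O(\eps^{-2})$ with $p_l(z_l)=1$ and $|p_l|\le1/4$ on $\Omega$.

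The product $U=\prod_l(1-p_l)$ is divisible by $R_i$ in the ring of Laurent polynomials. On $\Omega$ we have $|U|\le2^n$ and $1/U=\sum_{r\ge0}E_r$, where $E_r$ is the sum of all monomials of degree $r$ in $p_1,\dots,p_{n'}$. There are at most $2^{n+r}$ such monomials, so $|E_r|\le2^{n-r}$. Hence
\[
Q=U\sum_{r=0}^{2n+N}E_r
\]
is divisible by $R_i$ and satisfies $|Q-1|\le2^{-N}\le\theta$ on $\Omega$.

\emph{Step 2: an annihilator close to $\mathbf e_i$ on $\Omega$.} The row $V=(Q/R_i)R$ is a Laurent polynomial whose degree is at most some positive integer $D_1=O(\eps^{-2}(n+N))$. On $\Omega$,
\[
\|V-\mathbf e_i\|_1\le\theta+2e^{-\lambda}\le3\theta,\qquad\text{so}\qquad\|V\|_1\le4 .
\]
Interpolate $z^{D_1}V$ at $2D_1+1$ equally spaced nodes spanning a subarc of $\Omega$ of length $\eps$. Nodes that are $l$ steps apart have distance at least $l\eps/(\pi D_1)$. Lagrange's formula gives, on the whole circle,
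\[
\|V\|_1\le4\Bigl(\frac{2\pi D_1}{\eps}\Bigr)^{2D_1}\sum_{l=0}^{2D_1}\frac1{l!\,(2D_1-l)!}
\le4\Bigl(\frac{2\pi e}\eps\Bigr)^{2D_1}=:A .
\]

\emph{Step 3: suppressing the rest of the circle.} Let $\Omega'\subseteq\Omega''$ be the arcs centered at $\alpha_i$ with half-widths $2\pi\rho_i+2\eps$ and $2\pi\rho_i+3\eps$. Choose $N'=O(\eps^{-5}(n+N))$ with $(2N'+1)e^{-\eps^2N'/4}\le\theta/A$, and put
\[
W(e^{\jj\omega})=\frac1{2\pi}\int_{e^{\jj\omega'}\in\Omega''}H_{N'}(\omega-\omega')\,d\omega' ,
\]
where $\omega'$ runs over one period. This is a Laurent polynomial of degree at most $N'$. By \eqref{eq:window}, it satisfies $0\le W\le1$ on the circle, $W\ge1-\theta$ on $\Omega'$, and $W\le\theta/A$ outside $\Omega$. Thus $\|WV-\mathbf e_i\|_1$ is at most $4\theta$ on $\Omega'$ and at most $5$ on the whole circle.

Finally, let $\hat\psi(e^{\jj\omega})=H_N(\omega-\alpha)\,(WV)(e^{\jj\omega})$, and note that $\hat\phi(e^{\jj\omega})=H_N(\omega-\alpha)\mathbf e_i$. The factor $H_N(\omega-\alpha)$ is at most $2N+1$ on $\Omega'$ and at most $(2N+1)\theta$ elsewhere. This proves \eqref{eq:approx}. The degree of $\hat\psi$ is at most $N+N'+D_1$.
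\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that Condition~\ref{con:stop} holds and
\begin{equation}\label{eq:hyp}
b\ge\ln n,\qquad\lambda\ge Cb\ln(1/\eps),\qquad D\ge\eps^{-C}(n+b).
\end{equation}
Then Condition~\ref{con:lp} holds. For every admissible attack with $\|x\|_\infty\le\beta_0$, Algorithm~\ref{alg} achieves
\[
\|\tilde w(t)-\bar w(t)\|_\infty\le2^{-\lfloor d(t)/D\rfloor}\beta_0+\eps^{-Cb}\,\bar\nu .
\]
If there is no noise and the first and last $D$ samples are attack-free, then $\bar w$ can be recovered exactly in polynomial time under every admissible attack.
\end{theorem}
\begin{proof}
Take $N=Kb$. If $C$ is large in terms of $C_1$, then $\eps^2N/4\le\lambda$ and $D_*:=C_0(n+N)\le D$. By \eqref{eq:freq}, Lemma~\ref{lem:ann} applies to each probe $\phi=\phi_{i,a}$ and yields an annihilator $\psi$.

Each coefficient row of $\hat\psi-\hat\phi$ is an average over the circle and so obeys the bound \eqref{eq:approx}. Hence $\|\psi-\phi\|_1\le5P(2D_*+1)e^{-\eps^2Kb/4}$. Since $n\le e^b$, we have $2D_*+1\le6C_0Ke^b$, and also $P\le3Ke^b$. Therefore
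\[
\frac{2e^b}{\delta}\|\psi-\phi\|_1
\le8640\,C_0K^3e^{4b}(6K)^{24b}e^{-\eps^2Kb/4}
\le\Bigl(10^6C_0K^3(6K)^{24}\,\eps^{C_1/4}\Bigr)^b .
\]
We have $C_0=O(\eps^{-5})$, $K=O(C_1\eps^{-3})$, and $\eps\le1/2$. So a sufficiently large absolute constant $C_1$ makes the last bracket at most one. With this choice,
\begin{equation}\label{eq:close}
\|\psi-\phi\|_1\le e^{-b}\delta/2 .
\end{equation}
Let $\psi'$ be the real or imaginary part of $\psi$. Then $\psi'\HH_L(\bar w_d)=0$ and $\|\psi'\|_1\le2P$, so $\psi'$ satisfies \eqref{eq:lp}. This proves Condition~\ref{con:lp}. Finally, $129P^2B^2\le\eps^{-Cb}$ for $C$ large, and Theorems~\ref{thm:robust} and~\ref{thm:exact} apply.
\end{proof}

By \eqref{eq:close}, the probes themselves nearly annihilate every system with the given stop bands. This allows reconstruction when no reliable offline record exists.

\begin{theorem}\label{thm:blind}
Suppose that Condition~\ref{con:stop} and \eqref{eq:hyp} hold, and that $\|\bar w\|_\infty\le M$. Let $x$ be admissible, of arbitrary magnitude. For $D<t\le T-D$, let $\xi_i(t)$ be the local estimate computed from $\tilde\mu_a=(\phi_{i,a}w)(t)$ and $\tau=e^{-b}\delta M+P\nu$, which uses no offline data. Then
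\[
|w_i(t)-\xi_i(t)-\bar w_i(t)|\le e^{-b}M+\eps^{-Cb}\nu .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:close}, $|(\phi_{i,a}\bar w)(t)|\le e^{-b}\delta M$, and clearly $|(\phi_{i,a}\eta)(t)|\le P\nu$. Lemma~\ref{lem:local} gives $|\xi_i(t)-x_i(t)|\le e^{-b}M/8+2P^2B^2\nu$. It remains to add $|\eta_i(t)|\le\nu$.
\end{proof}

\subsection{Tightness}
The following limits hold at any distance from the ends of the record, even if the system is known. We call reconstruction \emph{impossible} if, without noise, two trajectories that differ only on a finite interval give the same received data under admissible attacks. By shifting and scaling, the interval can be placed arbitrarily far from the ends, and any positive amplitude bound can be met.

\begin{proposition}\label{prop:rate}
If $\sum_i\rho_i>p/2$, reconstruction is impossible for every system with $p$ outputs, even for $b=1$. For a SISO system of order $n$, it is also impossible when $2b\ge n+1$, whatever the rates are.
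\end{proposition}
\begin{proof}
Let $T_i=\{t:\lfloor2\rho_it\rfloor>\lfloor2\rho_i(t-1)\rfloor\}$. For every interval $J$, the number $|T_i\cap J|$ differs from $2\rho_i|J|$ by less than one. The signals whose $i$-th channel is supported on $T_i\cap J$ form a space of dimension at least $2|J|\sum_i\rho_i-q$. A kernel representation with $p$ rows and degree $\ell$ imposes at most $p(|J|+\ell)$ equations on them. So for a long interval $J$ starting after time $\ell$, this space contains a trajectory $v\ne0$.

Assign the elements of each $T_i$ alternately to two classes. Each class meets every interval $J'$ in at most $\rho_i|J'|+1$ points. Hence $v=x^{(1)}-x^{(2)}$ with both attacks admissible, and $0+x^{(1)}=v+x^{(2)}$.

For the second claim, let the system be $R_1(\sigma)w_1+R_2(\sigma)w_2=0$, with degree at most $n$. Applying $(R_2(\sigma),-R_1(\sigma))$ to a unit pulse gives a nonzero trajectory supported on $n+1$ consecutive instants. Split each channel into two parts with at most $b$ entries, and argue as before.
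\end{proof}

The stop bands that make decoding possible also force the exponential noise gain. They defeat the $\ell_1$ relaxation of \cite{yan} as well.

\begin{proposition}\label{prop:siso}
Let a SISO system satisfy Condition~\ref{con:stop} and \eqref{eq:hyp}. Let $t_0$ be any time with $d(t_0)\ge D$.
\begin{enumerate}
\item Let $b\ge2$ and $\nu=10b\,e^{-\eps^2(b-1)/4}$. Every estimator has error at least $(1-\nu)/2$ at time $t_0$ for some trajectory, some noise bounded by $\nu$, and some attack on at most $b$ entries with $\|x\|_\infty\le1$.
\item Let $b_0=\max\{1,\lceil\ln n\rceil\}$. For any channel weights $c_1,c_2>0$, there is a noise-free attack on at most $2Kb_0+1$ consecutive entries of one channel for which the true trajectory does not minimize $\sum_ic_i\|w_i-v_i\|_1$ over $v\in\Beh|_T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Every annihilator of a SISO system is a multiple of the single row that defines it. Hence, if $\psi=(\psi_1,\psi_2)$ is an annihilator, then
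\[
v(t)=\operatorname{Re}\bigl(\psi_2(t_0-t),\,-\psi_1(t_0-t)\bigr)
\]
is a trajectory. Take $\psi$ from Lemma~\ref{lem:ann} with $\alpha=\alpha_i$, and write $v=v'+v''$, where $v'$ comes from $\phi$ and $v''$ comes from $\psi-\phi$. The burst $v'$ occupies at most $2N+1$ consecutive entries of the channel other than $i$. Its entries have modulus at most one, with equality at $t_0$. By \eqref{eq:approx}, $\|v''\|_\infty\le5(2N+1)\theta$.

For the first claim, take $N=b-1$, so that $\|v''\|_\infty\le\nu$. Write $v'=x^{(1)}-x^{(2)}$, where the two parts have disjoint supports of size at most $b$. The record $x^{(1)}$ is explained by the zero trajectory with attack $x^{(1)}$. It is also explained by $v$ with attack $x^{(2)}$ and noise $-v''$. The two trajectories differ by at least $1-\nu$ at $t_0$.

For the second claim, take $N=Kb_0$. Inequality \eqref{eq:close}, with $b_0$ in place of $b$, gives $\|v''\|_1<1$. Choose $i$ so that $v'$ lies on the channel with the larger weight, and normalize that weight to one. Let $\bar w=0$ and $w=v'$. The true trajectory has cost at least one, while $v$ has cost at most $\|v''\|_1<1$.
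\end{proof}

Thus, for fixed $\eps$ and large $b$, the best possible noise gain on these SISO systems, with exact offline data, is $e^{\Theta(b)}$.

\section{Examples}\label{sec:ex}
We give two analytical examples that approach the rate in Proposition~\ref{prop:rate}. In both, the margin $\eps$ is fixed and the order grows.

\subsection{Cascades of low-pass stages}
Fix a finite family of real rational scalar stages, each with no pole on the unit circle and with gain strictly decreasing on $[0,\pi]$. Fix a real rational $p\times m$ matrix $G_*$, where $p\ge m\ge1$. Assume that $G_*$ has no pole on the unit circle and that its first $m$ rows are invertible there. Consider the controllable system with transfer matrix $G=F_1\cdots F_nG_*$, where each $F_l$ belongs to the family.

\begin{corollary}\label{cor:cascade}
Give each input the rate $\rho_u$ and each of the first $m$ outputs the rate $\rho_y$, where $\rho_u+\rho_y<1/2$. Give the other outputs any rates below $1/2$. There is $c>0$ such that, for all large $n$ and in suitable units, Theorems~\ref{thm:main} and~\ref{thm:blind} apply with $D=O(n)$ and any integer $b\in[2\ln n,\,cn]$.
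\end{corollary}
\begin{proof}
Center the input arcs at $0$ and the output arcs at $\pi$. Choose $\eps$ so that
\[
\omega_u:=2\pi\rho_u+4\eps<\omega_y:=\pi-2\pi\rho_y-4\eps .
\]
Let $G_1$ consist of the first $m$ rows of $G$. The poles of $G$ lie in a fixed finite set off the circle. The poles of $G_1^{-1}$ lie in a fixed finite set that meets the circle at most at $-1$. After decreasing $\eps$, the first set has distance at least $\eps$ from the circle, and the second has distance at least $\eps$ from the input arc.

For some $\gamma>1$, each stage has a gain at $\omega_u$ that is at least $\gamma$ times its gain at $\omega_y$. Divide the first $m$ outputs by the geometric mean of the gains of $F_1\cdots F_n$ at these two frequencies. Then the rows of $G_1$ have $\ell_1$ norm $O(\gamma^{-n/2})$ on the output arc, and so do the rows of $G_1^{-1}$ on the input arc. Scale the other outputs so that their rows obey the same bound on the whole circle.

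Multiply each row of the relations $y=Gu$ and $u=G_1^{-1}(y_1,\dots,y_m)^\top$ by its least common denominator. Since the system is controllable, the resulting polynomial rows are annihilators. They have degree $O(n)$ and satisfy Condition~\ref{con:stop} with $\lambda=(n/2)\ln\gamma-O(1)$. This gives \eqref{eq:hyp}.
\end{proof}

The total rate in Corollary~\ref{cor:cascade} can be arbitrarily close to $m/2+(p-m)/2=p/2$. The stages may be part of the plant. One example is a cascade of mass-spring-damper stages with damping ratios at least $1/\sqrt2$, discretized by the bilinear transform. They may also be added to a given plant $G_*$, for instance by averaging consecutive samples $n$ times at each sensor before transmission, which needs no extra channel. In the SISO case, our algorithm corrects bursts of length proportional to $n$, the best possible order, while $\ell_1$ decoding fails on a burst of length $O(\ln n)$.

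\subsection{Plants with unbalanced poles and zeros}
With exact data, the unit circle can be replaced by any circle about the origin. The shape of the Bode plot then no longer matters.

\begin{corollary}\label{cor:poles}
Fix $\gamma\in(0,1]$ and rates with $\rho_u+\rho_y<1/2$. There is $c>0$ such that the following holds for all large $n$. Consider a controllable SISO plant of order $n$ with a proper transfer function, whose poles $a_l$ and finite zeros $z_l$ have modulus at most $\varrho$, where $\varrho>0$. Suppose that
\[
\Bigl|\sum_la_l-\sum_lz_l\Bigr|\ge\gamma n\varrho .
\]
Then, with noise-free data, suitable scaling, and $D=O(n)$, every admissible attack with $b=\lfloor cn\rfloor$ that spares the first and last $D$ samples is corrected exactly in polynomial time.
\end{corollary}
\begin{proof}
Choose $\eps$ with $2\pi(\rho_u+\rho_y)+8\eps<\pi$. Then
\[
g:=\cos(2\pi\rho_u+4\eps)+\cos(2\pi\rho_y+4\eps)>0 .
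\]
Put $s=\gamma g/8\le1/4$ and $r=\varrho/s$. Multiply the online and offline samples at time $t$ by $r^{-t}$. This preserves the support of the attack and the excitation condition, and it replaces $G(z)$ by $G(rz)$. The new poles and zeros have modulus at most $s$, so their distance from the circle exceeds $\eps$.

Let $\Delta=\sum_la_l-\sum_lz_l$, which is real. Since $|\ln(1-y)+y|\le|y|^2$ for $|y|\le1/2$,
\[
\ln|G(re^{\jj\omega})|=\text{const}+(\Delta/r)\cos\omega+E(\omega),\qquad|E(\omega)|\le2ns^2 .
\]
If $\Delta>0$, center $\Omega_u$ at $0$ and $\Omega_y$ at $\pi$. Otherwise exchange the centers. The minimum of the left-hand side on $\Omega_u$ exceeds its maximum on $\Omega_y$ by at least $\gamma nsg-4ns^2=\gamma nsg/2$. By Remark~\ref{rem:bode}, Condition~\ref{con:stop} holds with $\lambda=\gamma nsg/4$, and Theorem~\ref{thm:main} applies.
\end{proof}

For example, take a continuous-time SISO plant of large order with no finite zeros, stable or not. Apply the forward Euler method with a step whose product with the largest pole modulus is at most $1/2$. The discrete poles have real part at least $1/2$ and modulus at most $3/2$, so Corollary~\ref{cor:poles} applies with $\gamma=1/3$.

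\section{Conclusion}\label{sec:con}
A plant with sufficiently deep stop bands corrects persistent attacks on its own inputs and outputs. The width of the bands sets the attack rate that our algorithm tolerates, and their depth sets the burst length. The correction is computed from a Hankel matrix in polynomial time, and its noise gain does not depend on the length of the record. For the two classes in Section~\ref{sec:ex}, the rate approaches the universal limit of $p/2$ false entries per time step.

The stop-band condition is sufficient, and we do not claim that it is necessary. Our constants are far too large for low-order plants, and we report no numerical experiments. Sharper constants and stop bands made of several arcs remain open.

\end{document}
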